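# Expected versus Realized Efficiency in Auto-bidding with Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ auto-bidders with budget and return on spend (ROS) constraints, Liaw, Mehta and Zhu showed that randomization lowers the price of anarchy (PoA) of the first-price auction from $n$ to a constant. Their objective caps each bidder's *expected* value at its budget. We ask what happens to the liquid welfare of the allocation that is actually drawn, and we call its worst-case ratio to the best deterministic allocation the realized price of anarchy (R-PoA).

We determine the trade-off between the two ratios, up to constant factors, for mechanisms that always have a pure equilibrium. Constraints hold in expectation, and R-PoA guarantees must survive a vanishing additive error in best responses. For winner-pays auctions that run separately on each query, allow abstention, and treat bidders alike up to a worst-case order such as a tie-breaking priority, the frontier is $\text{PoA}\cdot\text{R-PoA}=\Theta(n)$. It is attained by a simple family of auctions with vector bids. For arbitrary mechanisms, the frontier is $\text{PoA}\cdot\text{R-PoA}^2=\Theta(n)$. It is attained by a construction from Nash implementation theory. Thus the best guarantee available for both ratios at once is $\Theta(\sqrt n)$ for auctions and $\Theta(n^{1/3})$ in general.

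## 1 Introduction

An auto-bidder buys as much value as it can for an advertiser, while keeping the spend below both a budget and the value bought. The outcome is judged by its liquid welfare, which adds up the bidders' values after capping each at the bidder's budget.

Liaw, Mehta and Zhu [13] found that budgets give this problem two benchmarks. Suppose that $n$ bidders with budget $1$ each have value $n$ for a single query. Every deterministic allocation has liquid welfare at most $1$, while the uniform lottery has liquid welfare $n$. They proved that equilibria of the first-price auction (FPA) are within a factor $2$ of the best deterministic allocation, but only within a factor $n$ of the best lottery. They also gave a randomized auction, the quasi-proportional FPA, whose guarantee against the best lottery tends to $2$.

It may seem that the second guarantee subsumes the first. It does not, because the two auctions are credited differently. In the example, the lottery is credited with $n$, although every allocation that it can produce has liquid welfare $1$. Both numbers are meaningful: the first is what the bidders would pay before the draw, and the second is what they would pay after it. We call the expectation of the second number the *realized liquid welfare*. Its optimum is exactly the deterministic benchmark of [13]. This leads to three questions.

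- Does the quasi-proportional FPA keep the guarantee of FPA for realized liquid welfare?
- Can any auction have both guarantees? If not, what is the best trade-off?
- Does it help to sell all queries through one mechanism, instead of running an auction on each?

### 1.1 Our contributions

Table 1 summarizes the answers. A mechanism without equilibria satisfies every guarantee vacuously, so we consider *admissible* mechanisms, which have a pure equilibrium in every instance. The PoA is defined as in [13]. The R-PoA compares realized liquid welfare with the best deterministic allocation, at equilibria with a vanishing additive error. We write $\text{R-PoA}_0\le\text{R-PoA}$ for the version with exact equilibria.

**Table 1.** Expected and realized efficiency with ROS and budget constraints.

| Class | Lower bound | Attained (PoA, R-PoA) | Best common bound |
|---|---|---|---|
| Admissible auctions | $\text{PoA}\cdot\text{R-PoA}\ge\frac{n-1}{7}$ (Thm 4.1) | $(7n/k,\ 4k)$, $1\le k\le n$ (Thms 5.1, 5.4) | $\Theta(n^{1/2})$ |
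| Admissible mechanisms | $\text{PoA}\cdot\text{R-PoA}_0^2\ge\frac{4n}{25}$ (Thm 6.1) | $(4n/k,\ 47\sqrt k)$, $1\le k\le \frac n2$ (Thm 6.2) | $\Theta(n^{1/3})$ |

We first show that the quasi-proportional FPA has $\text{R-PoA}_0\ge n-1$ for every value of its parameter (Theorem 3.1). It therefore moves the linear loss of FPA from one objective to the other.

Our first main result is that this is unavoidable for auctions. Here an auction runs separately on each query, charges only the winner, allows abstention, and distinguishes bidders only through a worst-case order (Section 2.1). We assume neither monotonicity nor continuity, and the bid space is arbitrary. The reason for the bound is as follows. To have a small PoA, an auction must give many bidders a chance at a very valuable query. If they pay for that chance, they have no budget left for queries that they ought to win. If they do not pay, they gain slack in their ROS constraints, and can take queries that others ought to win.

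Next, we match this bound with the $k$-ticket auction, in which each bidder places $k$ bids per query. We prove that it always has an exact pure equilibrium, although tickets are indivisible and budgets are arbitrary. The case $k=1$ gives, for every $\varepsilon>0$, a deterministic auction with scalar bids that always has an equilibrium and has integral PoA at most $3+\varepsilon$.

Finally, we determine the frontier for arbitrary mechanisms. The lower bound needs no assumption other than admissibility, and it uses only exact equilibria. The matching mechanism relies on complete information and on fines away from equilibrium. Its purpose is to show that the exponent is correct, and hence that selling by per-query auctions has a polynomial cost.

### 1.2 Related works

Liquid welfare is due to Dobzinski and Paes Leme [6], and the auto-bidding model to Aggarwal et al. [1]. We use the budgeted model of Liaw, Mehta and Zhu [13], whose bounds apply whenever an equilibrium exists. Liaw, Mehta and Perlroth [12] proved an asymptotic lower bound of $2$ for anonymous monotone auctions without budgets, also through equilibria with arbitrarily small error. Colini-Baldeschi et al. [5] and Kroll et al. [11] have since proved tight liquid welfare guarantees for budgeted bidders under broader equilibrium notions. These use the expected, or ex-ante, measure.

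The closest work on the realized, or ex-post, measure is by Azar et al. [2], who study utility maximizers in simultaneous first-price and second-price auctions. They point out the difference between the two measures and show that random tie-breaking can cause a linear loss. They also prove an $O(n/k)$ bound when each item is physically divided into $k$ shares. Our tickets are their shares, reinterpreted as probabilities. To our knowledge, no trade-off between the two measures has been proved for a general class of mechanisms. The analogous question in fair division is known as "best of both worlds" [9].

Several of our tools come from earlier work. Resetting budgets to equilibrium payments is a technique of Caragiannis and Voudouris [3]. Our payment rule is a relative of the hybrid auction in [16]. The existence proof uses an ascending process in the style of Garg and Kapoor [10]. It supports each item by two prices, as Feldman et al. [7] do for quasi-linear bidders; with budgets, one price per item does not suffice [15]. The mechanism in Section 6 adapts Maskin's construction [14]. The square root in that section parallels the $\sqrt n$ bounds for one-sided matching [4, 8].

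## 2 Preliminaries

Let $A$ be a set of $n\ge3$ bidders and let $Q$ be a finite set of queries. Bidder $i$ has a budget $B_i\in[0,\infty)$ and values $v_{i,j}\ge0$. We write $v_i(T)=\sum_{j\in T}v_{i,j}$.

For each $Q$, a *mechanism* specifies message sets for the bidders. It maps each message profile to random disjoint bundles $(X_i)_{i\in A}$ and expected payments $P_i\ge0$. Let $\pi_{i,j}=\Pr[j\in X_i]$ and $V_i=\sum_j\pi_{i,j}v_{i,j}$. Bidder $i$ maximizes $V_i$ subject to
$$P_i\le B_i\quad\text{(Budget)},\qquad P_i\le V_i\quad\text{(ROS)}.$$
An outcome that meets both constraints is *feasible* for $i$.

The liquid welfare and the realized liquid welfare of bidder $i$ are
$$\mathrm{LW}(i)=\min\{B_i,\mathbb E[v_i(X_i)]\},\qquad \mathrm{RLW}(i)=\mathbb E[\min\{B_i,v_i(X_i)\}].$$
We write $\mathrm{LW}(S)$ and $\mathrm{RLW}(S)$ for sums over $S\subseteq A$, and we omit the argument when $S=A$. Let $\mathrm{OPT}$ and $\text{I-OPT}$ be the largest liquid welfare of a randomized and of a deterministic allocation, respectively. Since $\mathrm{RLW}$ is an average over deterministic allocations, its maximum is $\text{I-OPT}$.

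### 2.1 Auctions

An *auction* has an arbitrary set of bids. It maps each list of $n$ bids to winning probabilities, which sum to at most $1$, and to nonnegative expected payments. We require two properties:

- A bidder who wins with probability zero pays nothing.
- There is a bid $0$ that always pays nothing.

The auction runs on every query with independent randomness. Each query comes with an order in which the bidders' bids are listed, and this order is part of the instance. For an anonymous auction the order is irrelevant. For FPA it is the tie-breaking priority, so guarantees must hold for all priorities.

### 2.2 Equilibrium

For $\delta\ge0$, a pure message profile is a *$\delta$-equilibrium* if it is feasible for all bidders, and no bidder has a feasible deviation that raises its value by more than $\delta\cdot\text{I-OPT}$. A $0$-equilibrium is called an *equilibrium*; this is the notion used in [13]. The error is additive because an error proportional to a bidder's own value would let a bidder with one huge value ignore all other queries. A mechanism is *admissible* if every instance has an equilibrium.

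Taking suprema over instances with $\text{I-OPT}>0$, we define
$$\text{PoA}=\sup_{\text{equilibria}}\frac{\mathrm{OPT}}{\mathrm{LW}},\qquad \text{R-PoA}_\delta=\sup_{\delta\text{-equilibria}}\frac{\text{I-OPT}}{\mathrm{RLW}},\qquad \text{R-PoA}=\lim_{\delta\downarrow0}\text{R-PoA}_\delta .$$
For admissible mechanisms these ratios are at least $1$. For deterministic mechanisms, $\text{R-PoA}_0$ is the integral PoA of [13].

The next lemma lets us reuse an equilibrium in a different instance.

**Lemma 2.1.** *Fix an equilibrium and a bidder $i$. Multiply the values of $i$ by any $\lambda>0$, and make one of the following changes.*

*(a) Replace $B_i$ by the original value of $\mathrm{LW}(i)$.*

*(b) In an auction, keep only the queries in a set $Q'$, and replace $B_i$ by the spend of $i$ on $Q'$.*

*Then no deviation of $i$ raises its value within its new budget.*

*Proof.* Apply such a deviation in the original instance, keeping the old bids outside $Q'$ in case (b). It gives value more than $V_i$ and costs at most $\min\{B_i,V_i\}$. It is therefore feasible and profitable, which is a contradiction. ∎

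## 3 Quasi-Proportional First Price Auction

In the quasi-proportional FPA with parameter $\alpha\ge1$, bidder $i$ wins with probability $b_i^\alpha/\sum_{i'}b_{i'}^\alpha$, and the winner pays its bid. Its PoA is at most $2+o(1)$ as $\alpha\to\infty$ [13].

**Theorem 3.1.** *For every $\alpha\ge1$, the quasi-proportional FPA has $\text{R-PoA}_0\ge n-1$.*

*Proof.* Fix competing bids on a query, not all zero. The bid $b$ that wins with probability $x$ is proportional to $(x/(1-x))^{1/\alpha}$. Hence the expected payment $xb$ has derivative
$$b\left(1+\frac1{\alpha(1-x)}\right)$$
in $x$. This marginal cost is increasing, so the payment is convex in $x$.

Let $m=n-1$ and $0<\eta\le1/3$. The queries are $J,1,\dots,m$. Each bidder $i\le m$ bids $m$ on $J$ and $\eta^2$ on query $i$. Bidder $n$ bids $\eta$ on each of the queries $1,\dots,m$. All other bids are zero. Bidder $i\le m$ wins query $i$ with probability at most $\eta$. Its marginal cost is some $\mu\le3\eta^2\le1/3$ on query $i$, and some $\mu_J\ge m$ on $J$.

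For $i\le m$, set $v_{i,i}=v_{n,i}=1$ and $v_{i,J}=\mu_J/\mu\ge3m$. All other values are zero. Set each budget equal to the bidder's spend, so that $1\le B_i\le1+\eta$ for $i\le m$, and $B_n\le m\eta$.

The ROS constraints hold, since $V_i\ge3$ for $i\le m$ and bidder $n$ bids below its value. Each bidder spends its whole budget on queries that it values, and its values there are proportional to its marginal costs. By convexity, the bids form an equilibrium.

Giving query $i$ to bidder $i$ shows that $\text{I-OPT}\ge m$. In the equilibrium, $J$ has a single winner, so $\mathrm{RLW}\le(1+\eta)+m\eta+m\eta$. Letting $\eta\to0$ proves the theorem. ∎

## 4 Arbitrary Auctions

In the example above, the bidders exhaust their budgets on $J$. An auction could prevent this by giving away chances at $J$ cheaply. We now show that this does not help.

**Theorem 4.1.** *Every admissible auction satisfies $\text{PoA}\cdot\text{R-PoA}_\delta\ge(n-1)/7$ for every $\delta>0$. In particular, $\text{PoA}\cdot\text{R-PoA}\ge(n-1)/7$.*

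*Proof.* Let $\rho=\text{PoA}$ and $r=\text{R-PoA}_\delta$, and assume that both are finite. Fix $0<\eta\le\min\{\delta,1\}$ and let $\varepsilon=\eta/2^n$. Fix a bidder $h$ and let $A'=A\setminus\{h\}$.

In the *base instance*, $h$ has zero budget and zero values, and every bidder in $A'$ has budget $1$. There is a query $J$ of value $n$ to every bidder in $A'$. For every nonempty $U\subseteq A'$ there is also a small query $j_U$, with value $\varepsilon$ to bidders in $U$ and value $\varepsilon\eta$ to bidders in $A'\setminus U$. In any allocation, the small queries yield total value at most $\eta$.

Fix an equilibrium of the base instance. For $i\in A'$, let $x_i$ and $p_i$ be the winning probability and the expected payment of $i$ on $J$, and let $\ell_i=\min\{1,nx_i\}$. Since $\mathrm{OPT}\ge n-1$, we have
$$\sum_{i\in A'}\ell_i\ \ge\ \frac{n-1}{\rho}-\eta. \tag{1}$$
Let $f_i=\max\{\ell_i-p_i,0\}$, so that $\ell_i\le p_i+f_i$. Lemma 4.2 bounds the part of (1) that the bidders pay for, and Lemma 4.3 bounds the part that they get for free.

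**Lemma 4.2.** *We have $\sum_{i\in A'}p_i\le 2r(2+n^2\eta)$.*

*Proof.* Fix $D\subseteq A'$ and let $R=A'\setminus D$. Keep only $J$ and the queries $j_{D\cup\{i\}}$ for $i\in R$, with the same bids. Give each $i\in A'$ a budget equal to its spend on these queries. This budget lies in $[p_i,1]$, and by the original ROS constraint it is at most $nx_i+\eta$. Multiply the values of $i$ by a factor $\lambda_i$, chosen as follows.

*Case 1: $nx_i\ge\eta$.* Take $\lambda_i=1/\varepsilon$ if $i\in R$, and $\lambda_i=2$ if $i\in D$. The spend is at most $2nx_i$ and $\lambda_i\ge2$, so the ROS constraint holds.

*Case 2: $nx_i<\eta$.* The new budget is less than $2\eta$. If $i$ spends anything, then it wins a retained query with positive probability, and so it has positive value. We can therefore take $\lambda_i\ge1/\varepsilon$ large enough for the ROS constraint to hold.

By Lemma 2.1(b), the bids form an equilibrium of the new instance. Each $i\in R$ now values $j_{D\cup\{i\}}$ at $1$ or more, so $\text{I-OPT}\ge\sum_{i\in R}p_i$. On the other hand,
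$$\mathrm{RLW}(i)\le x_i+n\eta\quad(i\in D),\qquad \mathrm{RLW}(i)\le x_i+\pi_{i,j_{D\cup\{i\}}}+n\eta\quad(i\in R).$$
In Case 2 this follows from the bound on the budget. In Case 1 it holds because the budget is at most $1$, and the queries not accounted for by the probability terms are worth at most $n\eta$ to $i$ in total. Thus
$$\sum_{i\in A'\setminus D}p_i\ \le\ r\Big(1+n^2\eta+\sum_{i\in A'\setminus D}\pi_{i,j_{D\cup\{i\}}}\Big).$$
Now average over all $2^{n-1}$ sets $D$. The left side averages to $\frac12\sum_ip_i$. The sum on the right averages to $2^{-(n-1)}\sum_U\sum_{i\in U}\pi_{i,j_U}\le1$. ∎

**Lemma 4.3.** *We have $F:=\sum_{i\in A'}f_i\le3r$.*

*Proof.* Since $r\ge1$, we may assume that $F>3$. Consider an *auxiliary instance* in which each $i\in A'$ has budget $f_i$, and $h$ has zero budget and zero values. There are $N$ queries, each of value $w=F/(2N)$ to every bidder in $A'$. Choose $N$ so large that $w\le f_i/2$ whenever $f_i>0$.

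Fix an equilibrium of this instance. Its total value is at most $F/2$, so some bidder $g$ has $f_g>0$ and $V_g\le f_g/2$.

We claim that no deviation of $g$ raises its value and satisfies its ROS constraint, even if we ignore its budget. Suppose that one does. It changes the value of $g$ by at most $w$ on each query. We can thus partition the queries into blocks so that the change in value on each block lies in $(0,w]$. To do so, start one block with all queries whose change is nonpositive, add other queries until its total is positive, and make the remaining queries singletons.

Let $\sigma=V_g-P_g\ge0$, and let $\sigma_b$ be the change in value minus spend on block $b$. The ROS constraint gives $\sigma+\sum_b\sigma_b\ge0$. Since $\sigma\ge0$, some block has $\sigma+\sigma_b\ge0$. Deviating on this block alone satisfies the ROS constraint and gives a value in $(V_g,V_g+w]$. It also respects the budget, since $V_g+w\le f_g$. This contradicts the equilibrium and proves the claim.

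On the $N$ queries, exchange the bids of $g$ and $h$ and also their positions in the order. The lists seen by the auction do not change. Now $h$ has the outcome and the available deviations that $g$ had, and each $i\in A'$ still spends at most $f_i$. Add the query $J$ with its bids and order from the base equilibrium. We complete this to an instance as follows.

- Bidder $h$ has budget $F/2$, value $w$ for each of the $N$ queries, and value $0$ for $J$. It pays nothing on $J$, so its outcome is feasible. By the claim, it has no profitable feasible deviation.
- A bidder $i\in A'$ with $p_i>\ell_i$ has $f_i=0$ and $x_i>0$. Give it budget $p_i$, value $p_i/x_i$ for $J$, and value $0$ elsewhere. Its outcome is feasible. By Lemma 2.1(b) with $Q'=\{J\}$, it has no profitable feasible deviation.
- A bidder $i\in A'$ with $p_i\le\ell_i$ has budget $1$, value $n$ for $J$, and value $0$ elsewhere. It spends at most $p_i+f_i=\ell_i$, so its outcome is feasible. Suppose that a feasible deviation wins $J$ with probability $x'$. The same bid on $J$, with bid $0$ elsewhere, is feasible in the base instance. Hence $nx'\le nx_i+\eta$, and the gain is at most $\eta$.

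Giving the $N$ queries to $h$ shows that $\text{I-OPT}\ge F/2>1$. Since $\eta\le\delta$, the bids form a $\delta$-equilibrium. Bidders in $A'$ value only $J$ and have budgets at most $1$, so $\mathrm{RLW}(A')\le1$. Also $\mathrm{RLW}(h)\le f_g/2\le1/2$. Therefore $F/2\le3r/2$. ∎

We return to the proof of Theorem 4.1. By (1) and the two lemmas,
$$\frac{n-1}{\rho}-\eta\le7r+2n^2\eta r.$$
Letting $\eta\to0$ completes the proof. ∎

## 5 The Ticket Auction

Given an integer $k\ge1$ and a parameter $c>2$, the *$k$-ticket auction* is defined as follows.

- Each bidder places a nonnegative bid on each of $k$ tickets. One ticket is then drawn uniformly at random.
- The highest positive bid on that ticket wins the query, with ties broken by the order. If all bids on it are zero, nobody wins.
- The winner pays $\max\{b_{(2)},\,b_{(1)}/c\}$, where $b_{(1)}\ge b_{(2)}$ are the two highest bids on that ticket.

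The term $b_{(1)}/c$ ensures that a ticket is expensive to take only if its holder pays a lot, which gives efficiency. The term $b_{(2)}$ allows a stable gap between the cost of keeping a ticket and the cost of taking it, which gives existence.

We call a pair $e=(j,t)$ of a query and a ticket an *item*, and we set $w_{i,e}=v_{i,j}/k$. After dividing bids and prices by $k$, the bidders face a deterministic auction with the same payment rule on each item. Let $E$ be the set of items, let $N(i)$ be the set of items that $i$ wins, and let $\mathrm{Spend}(T)$ be the total price of a set $T\subseteq E$. Feasibility implies $\mathrm{Spend}(E)\le\mathrm{LW}$.

**Theorem 5.1.** *The $k$-ticket auction has $\text{PoA}\le1+c+cn/k$ and $\text{R-PoA}\le(1+c)k$. For $c=3$ and $k\le n$, these bounds are at most $7n/k$ and $4k$.*

*Proof.* Fix a $\delta$-equilibrium and let $\gamma=\delta\cdot\text{I-OPT}$.

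**Lemma 5.2.** *For every bidder $i$ and every $T\subseteq E$,*
$$\min\{B_i,w_i(T)\}\le\mathrm{LW}(i)+c\,\mathrm{Spend}(T)+\gamma.$$

*Proof.* The highest bid on an item $e$ is at most $c\,\mathrm{Spend}(e)$. So $i$ can win $e$ for at most this amount plus an arbitrarily small excess. Let
$$T'=\{e\in T\setminus N(i):w_{i,e}>c\,\mathrm{Spend}(e)\}.$$
If $B_i\le\mathrm{LW}(i)+c\,\mathrm{Spend}(T')$, we are done. Otherwise $\mathrm{LW}(i)=V_i\ge P_i$, and $i$ can add all of $T'$ to its bundle within both constraints. Hence $w_i(T')\le\gamma$, and so $w_i(T)\le V_i+\gamma+c\,\mathrm{Spend}(T)$. ∎

**Lemma 5.3.** *For every bidder $i$, we have $\mathrm{RLW}(i)\ge\mathrm{LW}(i)/k$.*

*Proof.* This is clear if $k=1$ or $B_i=0$, so assume otherwise. Every $\pi_{i,j}$ is a multiple of $1/k$. If some query has $\pi_{i,j}>0$ and $v_{i,j}\ge B_i$, then $\mathrm{RLW}(i)\ge B_i/k$.

If there is no such query, we use the inequality $\min\{1,\sum_ja_j\}\ge1-\prod_j(1-a_j)$ for $a_j\in[0,1]$. Since the queries are drawn independently,
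$$\frac{\mathrm{RLW}(i)}{B_i}\ge1-\prod_j\Big(1-\frac{\pi_{i,j}v_{i,j}}{B_i}\Big)\ge1-\exp(-V_i/B_i)\ge\frac12\min\Big\{1,\frac{V_i}{B_i}\Big\}.$$
This suffices because $k\ge2$. ∎

To bound the R-PoA, let $T_i$ contain all tickets of the queries that $i$ receives in an optimal deterministic allocation. These sets are disjoint, so the two lemmas give
$$\text{I-OPT}\le(1+c)\,\mathrm{LW}+n\gamma\le(1+c)k\,\mathrm{RLW}+n\delta\cdot\text{I-OPT}.$$
Now let $\delta\to0$.

To bound the PoA, take $\delta=0$ and let $\pi^*$ attain $\mathrm{OPT}$. Let $T_i$ contain the $\lceil k\pi^*_{i,j}\rceil$ cheapest tickets of each query $j$. These sets may overlap. We have $w_i(T_i)\ge\sum_j\pi^*_{i,j}v_{i,j}$, and $T_i$ accounts for at most a fraction $\pi^*_{i,j}+1/k$ of the spend on query $j$. Summing Lemma 5.2 over the bidders gives
$$\mathrm{OPT}\le\mathrm{LW}+c\,(1+n/k)\,\mathrm{Spend}(E)\le(1+c+cn/k)\,\mathrm{LW}.\qquad∎$$

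### 5.1 Existence of equilibria

**Theorem 5.4.** *For every $k\ge1$ and $c>2$, the $k$-ticket auction is admissible.*

*Proof.* Say that $i$ *wants* item $e$ if $B_i>0$ and $w_{i,e}>0$. On items that nobody wants, all bidders bid zero. Winning such an item has a positive cost, so it is unaffordable or useless to every bidder. We remove these items from $E$.

*The allocation.* Fix $\kappa\in(1,c/2)$. Each item has a tag $a_e$, initially equal to $a_0>0$. We choose $a_0$ so that
$$a_0<\min\Big\{w_{i,e},\ \frac{B_i\,w_{i,e}}{2\,w_i(E)}\Big\}\quad\text{whenever $i$ wants $e$.} \tag{2}$$
Item $e$ is *available* to $i$ if $a_e\le\min\{B_i/2,w_{i,e}\}$, even if $i$ already holds it. Each held item has a provisional price $q_e$. Let $s_i$ be the total provisional price of the items that $i$ holds. Initially no item is held.

While some bidder $i$ has $s_i<B_i/2$ and an available item, do the following. Choose an available item $e$ that minimizes $a_e/w_{i,e}$, make $i$ its holder, set $q_e=a_e$, and then multiply $a_e$ by $\kappa$.

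The process stops, since tags grow geometrically and an item with a large tag is available to nobody. Let $N(i)$ be the final bundles. By construction, $s_i\le L_i:=\min\{B_i,w_i(N(i))\}$.

Let $\theta_i$ be the minimum of $a_e/w_{i,e}$ over the items available to $i$ at the end, and let $\theta_i=1$ if there are none. Tags only increase, so an item that is available at the end was available throughout. The choice rule therefore gives
$$q_e\le\theta_i\,w_{i,e}\quad\text{for all }e\in N(i). \tag{3}$$

Every item is held at the end. Otherwise some item $e$ still has tag $a_0$, and it is available to a bidder $i$ who wants it. Then $B_i/2\le s_i\le\theta_iw_i(E)\le a_0w_i(E)/w_{i,e}$, which contradicts (2). In particular, $a_e=\kappa q_e$ for all $e$.

*The prices.* Let $\mu_i=\min\{1,2\theta_i\}$. If $\mu_i<1$, then $i$ has an available item, so $s_i\ge B_i/2$. By (3),
$$\mu_i<1\quad\Longrightarrow\quad\mu_i\,w_i(N(i))\ge2s_i\ge B_i. \tag{4}$$
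Thus $s_i\le L_i\le\mu_iw_i(N(i))$ in all cases. We can therefore choose prices $p_e\in[q_e,\mu_iw_{i,e}]$ for $e\in N(i)$ whose sum is exactly $L_i$.

For every bidder $i$ and item $e$, we claim that
$$cp_e>B_i\quad\text{or}\quad cp_e>\mu_iw_{i,e}. \tag{5}$$
Indeed, $cp_e\ge cq_e>2a_e$. If $a_e>B_i/2$, the first alternative holds. Otherwise, either $e$ is available to $i$ or $a_e>w_{i,e}$. In both cases $a_e\ge\theta_iw_{i,e}$, and the second alternative holds.

*The bids.* On item $e$, the holder bids $cp_e$, one other bidder bids $p_e$, and the rest bid zero. The holder wins and pays $p_e$. So bidder $i$ pays $L_i$, which is feasible.

Suppose that $i$ has a feasible deviation that wins a set $T$ with $w_i(T)>w_i(N(i))$. Each item $e\in T\cap N(i)$ costs at least $p_e$. Each item $e$ of the nonempty set $T\setminus N(i)$ costs at least $cp_e$. By the budget constraint and (5), this exceeds $\mu_iw_{i,e}$. Hence the deviation costs strictly more than
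$$L_i-\mu_iw_i(N(i)\setminus T)+\mu_iw_i(T\setminus N(i))=L_i+\mu_i\big(w_i(T)-w_i(N(i))\big).$$
If $L_i=B_i$, this violates the budget constraint. Otherwise $L_i=w_i(N(i))<B_i$, and (4) gives $\mu_i=1$. The cost then exceeds $w_i(T)$, which violates the ROS constraint. So the bids form an equilibrium. ∎

## 6 General Mechanisms

The proof of Theorem 4.1 deletes queries and combines bids from different equilibria. Neither step is available for a mechanism that sells all queries together. Rescaling is still available, and it yields a weaker bound that turns out to be tight.

**Theorem 6.1.** *Every admissible mechanism satisfies $\text{PoA}\cdot\text{R-PoA}_0^2\ge4n/25$.*

*Proof.* Give every bidder budget $1$, value $n$ for a query $J$, and value $N^{-2}$ for each of $N>n$ small queries. Then $\mathrm{OPT}=n$. Fix an equilibrium. Let $\ell_i=\mathrm{LW}(i)$ and $L=\sum_i\ell_i\ge n/\text{PoA}$. If $L<1$, then $\text{PoA}>n$ and we are done, so assume that $L\ge1$.

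Let $y_i$ be the expected fraction of the small queries that $i$ wins. Sort the bidders with $\ell_i>0$ in increasing order of $y_i/\ell_i$. Let $R$ be the shortest prefix with $t:=\sum_{i\in R}\ell_i\ge\sqrt L$. Then $t\le\sqrt L+1\le2\sqrt L$, and $\sum_{i\in R}y_i\le t/L$.

Give each $i\in R$ the budget $\ell_i$, and multiply its values by $tN\ge1$. The outcome stays feasible, so by Lemma 2.1(a) the same messages form an equilibrium.

Each small query is now worth $t/N$ to bidders in $R$. Giving $\lfloor N\ell_i/t\rfloor$ of them to each $i\in R$ shows that $\text{I-OPT}\ge t(1-n/N)$. In the equilibrium, $J$ contributes at most $1$ to the realized liquid welfare, so $\mathrm{RLW}\le1+t^2/L+1/N$. Since $u/(1+u^2)\ge2/5$ for $u=t/\sqrt L\in[1,2]$, we get
$$\text{R-PoA}_0\ \ge\ \frac{1-n/N}{1+1/N}\cdot\frac25\sqrt{\frac n{\text{PoA}}}.$$
Letting $N\to\infty$ proves the theorem. ∎

**Theorem 6.2.** *For every integer $1\le k\le n/2$, there is an admissible mechanism with $\text{PoA}\le1+3n/k\le4n/k$ and $\text{R-PoA}\le21+18\sqrt{2k}\le47\sqrt k$.*

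*Proof.* The mechanism gives the optimal lottery to only $k$ bidders, and serves the others from the optimal deterministic allocation. As the previous proof shows, it cannot learn the scale of those $k$ bidders' values. We therefore begin with a lottery that works for all scales at once.

**Lemma 6.3.** *Let $S$ be a set of $k$ bidders with values $v_i$. There are random disjoint bundles $(Y_i)_{i\in S}$ such that, for all disjoint bundles $(O_i)_{i\in S}$, all $\beta\ge0$, and all $a\in[0,\beta]^S$,*
$$\sum_{i\in S}a_i\le\sqrt{2k}\,\Big(\beta+\sum_{i\in S}a_i\,\mathbb E[u_i]\Big),\qquad\text{where } u_i=\min\Big\{1,\frac{v_i(Y_i)}{v_i(O_i)}\Big\}.$$
*Here $u_i=1$ if $v_i(O_i)=0$.*

*Proof.* By scaling and linearity, we may assume that $\beta=1$ and that $a$ is the indicator of a set $R\subseteq S$. There are finitely many pairs $(R,O)$ and finitely many allocations. By the minimax theorem, it suffices to fix a distribution of $(R,O)$ and find an independent $Y$ for which the inequality holds in expectation. Let $z_i=\Pr[i\in R]$ and $t=\sum_iz_i=\mathbb E|R|$.

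Each bidder $i$ independently draws a copy $(R^i,O^i)$ of $(R,O)$ and a fair coin. If $i\in R^i$ and the coin shows heads, then $i$ claims the bundle $O^i_i$. Let $Y_i$ consist of the queries that only $i$ claims. For any query $j$, the probability that a bidder other than $i$ claims it is at most $\frac12\sum_{i'}\Pr[j\in O_{i'}]\le\frac12$.

Consider the event that $i\in R$, that $i$ makes a claim, and that $v_i(O^i_i)\ge v_i(O_i)$. By symmetry between the two copies, it has probability at least $z_i\cdot\frac{z_i}2\cdot\frac12$. Condition on $(R,O)$ and on the draws of $i$ within this event. Either $v_i(O_i)=0$ and $u_i=1$, or $u_i\ge v_i(Y_i)/v_i(O^i_i)$. In both cases the conditional expectation of $u_i$ is at least $1/2$. Hence
$$1+\mathbb E\sum_{i\in R}u_i\ \ge\ 1+\frac18\sum_{i\in S}z_i^2\ \ge\ 1+\frac{t^2}{8k}\ \ge\ \frac t{\sqrt{2k}}.\qquad∎$$

*The target outcome.* For each instance $(v,B)$ we fix an outcome as follows. Write $I=\text{I-OPT}$. Fix an optimal lottery and an optimal deterministic allocation, and let $\mathrm{OPT}(S)$ and $\text{I-OPT}(S)$ be the contributions of a set $S$ of bidders to them.

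Sort the bidders by decreasing contribution to $\mathrm{OPT}$. Split the first $2k$ of them into those in odd and those in even positions. The two groups together contribute at least $\frac{2k}n\mathrm{OPT}$. Their contributions differ by at most that of the first bidder, which is at most $I$. Moreover, one of the groups contributes at most $I/2$ to $\text{I-OPT}$. Call that group $S$. Then $|S|=k$ and
$$\mathrm{OPT}(S)\ge\frac kn\mathrm{OPT}-\frac I2,\qquad\text{I-OPT}(A\setminus S)\ge\frac I2.$$

The target outcome runs each of the following branches with probability $1/3$.

1. Bidders outside $S$ get their bundles in the optimal deterministic allocation.
2. Bidders in $S$ get their bundles in the optimal lottery.
3. Bidders in $S$ get the bundles $Y_i$ of Lemma 6.3.

In each branch, the remaining bidders get nothing. Each bidder pays $P_i=\min\{B_i,V_i\}$. All winning probabilities are at most $2/3$, and
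$$\sum_{i\notin S}P_i\ge\frac I6,\qquad\sum_{i\in A}P_i\ge\frac I6+\frac{\mathrm{OPT}(S)}3\ge\frac k{3n}\mathrm{OPT}. \tag{6}$$

*The mechanism.* A message is either an instance $(v,B)$ or a request $(z,q,t)\in[0,1]^Q\times\mathbb R_+\times\mathbb N$.

- **Rule 1.** If all bidders report the same instance, its target outcome is used.
- **Rule 2.** Suppose that all bidders except $i$ report the same instance $(v,B)$, and $i$ sends something else. Let $V_i$ be the value of $i$ in the target outcome of that instance. If $i$ sends a request with $v_i\cdot z\le V_i$ or $q>\min\{B_i,v_i\cdot z\}$, then $i$ gets each query $j$ with probability $z_j$ and pays $q$. Otherwise $i$ gets nothing and pays nothing. Every other bidder gets nothing and pays $1$.
- **Rule 3.** In all other cases, nobody pays. The request with the largest $t$, if there is one, gets all queries. Ties are broken by index.

Reporting the true instance is an equilibrium, because Rule 2 grants only requests that are unprofitable or infeasible. So the mechanism is admissible.

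*Efficiency.* Fix a $\delta$-equilibrium of a true instance $(v',B')$. Primes denote quantities measured in the true instance. Let $\gamma=\delta\cdot\text{I-OPT}'$.

Rule 2 cannot apply, since its outcome is infeasible for the bidders who pay $1$. Under Rule 3, any bidder can get all queries for free by sending a request with a larger integer, and the profile then stays under Rule 3. Thus $V_i'\ge v_i'(Q)-\gamma$, which implies $\mathrm{RLW}'(i)\ge\min\{B_i',v_i'(Q)\}-\gamma$. So $\mathrm{OPT}'\le\mathrm{RLW}'+n\gamma$. Since $\text{I-OPT}'\le\mathrm{OPT}'$ and $\mathrm{RLW}'\le\mathrm{LW}'$, this suffices for both bounds.

It remains to consider Rule 1, with a possibly false report $(v,B)$. Feasibility gives $P_i\le\mathrm{LW}'(i)$. A bidder $i\notin S$ gets one fixed bundle with probability $1/3$, so $\mathrm{LW}'(i)\le3\,\mathrm{RLW}'(i)$. By (6),
$$I\le18\,\mathrm{RLW}'(A\setminus S),\qquad\mathrm{OPT}\le\frac{3n}k\,\mathrm{LW}'. \tag{7}$$
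Next, for every bidder $i$ and every $z\in[0,1]^Q$,
$$\min\{B_i',v_i'\cdot z\}\le\max\big\{\mathrm{LW}'(i)+\gamma,\ \min\{B_i,v_i\cdot z\}\big\}. \tag{8}$$
If (8) failed, then $i$ could request $z$ at a price equal to the left side. This request would be granted and feasible. We would also have $\mathrm{LW}'(i)<B_i'$, so $\mathrm{LW}'(i)=V_i'$, and the gain would exceed $\gamma$.

For $\delta=0$, we sum (8) over an optimal lottery of the true instance and apply (7). This gives
$$\mathrm{OPT}'\le\mathrm{LW}'+\mathrm{OPT}\le(1+3n/k)\,\mathrm{LW}',$$
which is the bound on the PoA.

For the R-PoA, let $(O_i)$ be an optimal deterministic allocation of the true instance, and let $m_i=\min\{B_i',v_i'(O_i)\}$. By (8) and (7),
$$\sum_{i\notin S}m_i\le\mathrm{LW}'(A\setminus S)+I+n\gamma\le21\,\mathrm{RLW}'+n\gamma. \tag{9}$$
For $i\in S$, let $a_i=\max\{m_i-3\gamma,0\}$, and define $u_i$ from the reported values as in Lemma 6.3.

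**Claim 6.4.** *For every $i\in S$, we have $a_i\le I$ and $a_i\,\mathbb E[u_i]\le3\,\mathrm{RLW}'(i)+3\gamma$.*

*Proof.* Suppose that $m_i>I$. Since $I\ge\min\{B_i,v_i(Q)\}$, a request for all queries at price $m_i$ is granted, and it is feasible. It gains at least $v_i'(Q)/3\ge m_i/3$, because every $\pi_{i,j}\le2/3$. Hence $m_i\le3\gamma$ and $a_i=0$. This proves the first statement.

Bidder $i$ can obtain for free any $z\in[0,1]^Q$ with $v_i\cdot z\le V_i$. So the maximum of $v_i'\cdot z$ over these $z$ is at most $V_i'+\gamma$. By linear programming duality, there is a $\lambda\ge0$ such that
$$\lambda V_i+\sum_jd_j^+\le V_i'+\gamma,\qquad\text{where }d_j=v'_{i,j}-\lambda v_{i,j}.$$
Here $d_j^+$ and $d_j^-$ are the positive and negative parts of $d_j$. Since $V_i'-\lambda V_i=\sum_j\pi_{i,j}d_j$, this says that
$$\sum_j(1-\pi_{i,j})\,d_j^++\sum_j\pi_{i,j}\,d_j^-\le\gamma.$$
We have $\frac13\Pr[j\in Y_i]\le\pi_{i,j}\le\frac23$. It follows that $\sum_jd_j^+\le3\gamma$ and $\mathbb E\sum_{j\in Y_i}d_j^-\le3\gamma$. The first of these gives $a_i\le\lambda v_i(O_i)$. Since also $a_i\le B_i'$,
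$$\min\{B_i',v_i'(Y_i)\}\ \ge\ \min\{a_i,\lambda v_i(Y_i)\}-\sum_{j\in Y_i}d_j^-\ \ge\ a_iu_i-\sum_{j\in Y_i}d_j^-.$$
The third branch has probability $1/3$, so the left side has expectation at most $3\,\mathrm{RLW}'(i)$. ∎

We apply Lemma 6.3 with $\beta=I$, followed by Claim 6.4 and (7). This gives
$$\sum_{i\in S}m_i\le3k\gamma+\sqrt{2k}\,\big(I+3\,\mathrm{RLW}'(S)+3k\gamma\big)\le18\sqrt{2k}\;\mathrm{RLW}'+3k(1+\sqrt{2k})\,\gamma.$$
Adding (9), we obtain
$$\text{I-OPT}'\le(21+18\sqrt{2k})\,\mathrm{RLW}'+\big(n+3k(1+\sqrt{2k})\big)\,\delta\cdot\text{I-OPT}'.$$
Letting $\delta\to0$ completes the proof of Theorem 6.2. ∎

Taking $k=\lceil\sqrt n\rceil$ in Section 5 and $k=\lfloor n^{2/3}/2\rfloor$ in Theorem 6.2, and comparing with Theorems 4.1 and 6.1, gives the following corollary.

**Corollary 6.5.** *The infimum of $\max\{\text{PoA},\text{R-PoA}\}$ is $\Theta(\sqrt n)$ over admissible auctions, and $\Theta(n^{1/3})$ over admissible mechanisms.*

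## 7 Discussion

Among admissible auctions, a polynomial improvement over the deterministic PoA of $n$ costs the same polynomial factor in realized efficiency. A general mechanism can reduce this cost to its square root, and no further.

Two features of the model drive the trade-off. The first is that one query can be worth more than a bidder's budget. If $v_{i,j}\le B_i$ throughout, then the calculation in Lemma 5.3 shows that the two objectives are within a constant factor in every auction. The second is that constraints are averaged over all of the mechanism's randomness. Suppose instead that a platform publicly tosses a coin between the $1$-ticket and $n$-ticket auctions, and that bidders enforce their constraints separately for each result. Then both guarantees hold on average, up to constant factors.

Several questions remain open. Lemma 4.3 is the only step that uses approximate equilibria or worst-case orders. If either is dropped, our lower bound for auctions falls back to Theorem 6.1, and we do not know whether the stronger bound survives. It would also be useful to attain the auction frontier with a natural scalar-bid rule, and the general frontier with a practical mechanism. Finally, we do not know whether an admissible deterministic auction can match the integral PoA of $2$ that FPA achieves whenever it has an equilibrium.
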